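\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}

\title{On the transition from degree to eigenvector centrality\\ in sparse random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz centrality, subgraph centrality and total communicability rank nodes by degree at one end of their parameter range and by eigenvector centrality at the other. We study what happens in between for a typical pair of nodes of a large undirected network. First we consider supercritical Poisson random graphs with power-law weights of any exponent $\gamma>2$, where the two largest weights differ by a constant factor. In the component of the largest hub, almost every pair changes order at most once over the whole parameter range, and a random pair does change with probability bounded away from zero. If $f$ is the matrix function and $t$ the parameter, the changes concentrate at one explicit value of $\log f(t\lambda_1)$. This value is the same for the exponential and the resolvent, and it is twice as large for diagonal entries as for row sums. The result follows from a deterministic single crossing theorem. In contrast, in the giant component of an Erd\H os--R\'enyi graph with fixed mean degree, the number of times a typical pair changes order under the exponential measures tends to infinity.
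\end{abstract}

\section{Introduction}
Several widely used methods for ranking the nodes of a network count walks. If $A$ is the adjacency matrix, the scores are the row sums or the diagonal entries of $(I-\alpha A)^{-1}$ or $e^{\beta A}$ \cite{Katz,ER,BK13}. Each method requires a choice of parameter, and the ranking depends on that choice.

Benzi and Klymko \cite{BK} showed, for a large class of matrix functions, that the ranking tends to the degree ranking for small parameters and to the eigenvector ranking for large ones. They viewed the parameter as a way of blending local and global information. On the basis of experiments they recommended $0.5\le\beta\le2$ and $0.5\le\alpha\lambda_1\le0.9$, where $\lambda_1$ is the largest eigenvalue of $A$. Their theorems concern the two endpoints on a fixed graph, and so leave open the questions behind these recommendations. At which parameter value does the ranking leave one limit and reach the other? Do the values in between give new rankings? How often do two nodes change order on the way?

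We answer these questions for typical pairs of nodes in the Poisson random graph with power-law weights of exponent $\gamma>2$. We assume that the graph is supercritical and that its two largest weights differ by a constant factor, and we work in the component that carries the dominant eigenvector. Almost every pair turns out to change order at most once. For total communicability and Katz centrality, respectively, the change occurs when
\[
\beta\lambda_1\sim\Lambda_n\qquad\text{and}\qquad \log\frac1{1-\alpha\lambda_1}\sim\Lambda_n .
\]
Here $\Lambda_n$ is $\log\lambda_1$ times the typical distance to the largest hub; for $\gamma>3$ it is a constant multiple of $\log^2n$. For the diagonal measures the threshold is $2\Lambda_n$. Outside a window of vanishing relative width on this scale, the ranking agrees with one of its two limits on almost all pairs.

The behavior on Erd\H os--R\'enyi graphs of fixed mean degree $d>1$ is very different. For the exponential measures, we prove that a typical pair of nodes of the giant component changes order an unbounded number of times, even if all $\beta$ below a fixed value are ignored. Both results are asymptotic and concern typical nodes. They do not describe the few nodes at the top of the ranking.

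Section 2 fixes notation, and section 3 introduces the admissible functions and two lemmas on eigenvectors. Section 4 contains the deterministic single crossing theorem. Sections 5 and 6 treat power-law and Erd\H os--R\'enyi networks. We interpret the results in section 7, compare them with earlier work in section 8, and conclude in section 9.

\section{Background and definitions}
Graphs are simple and undirected, with nodes $1,\dots,n$ and degrees $d_1,\dots,d_n$. The matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. We write $\lambda=\lambda_1$ and $q=q_1\ge0$. The principal submatrix on a set $S$ is $A_S$, and $\|\cdot\|$ is the Euclidean or spectral norm. A \emph{path} is a walk without repeated nodes. The eigenvalue equation gives
\begin{equation}\label{harnack}
q(i)\ge\lambda^{-\dist(i,j)}q(j).
\end{equation}

Let $f(x)=\sum_{j\ge0}c_jx^j$ have positive coefficients and radius of convergence $R\in(0,\infty]$. We treat the two kinds of score together by means of an index $p$. For \emph{row sums} we put $p=1$ and $z_v=\one$. For \emph{diagonal entries} we put $p=2$ and $z_v=e_v$. The score of $v$ is
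\[
F_v(t)=e_v^Tf(tA)z_v=\sum_{j\ge0}c_j\,m_j(v)\,t^j,\qquad 0<t<t^*=R/\lambda .
\]
Here $m_j(v)=e_v^TA^jz_v$ counts the walks ($p=1$) or closed walks ($p=2$) of length $j$ starting at $v$.

The \emph{refined degree order} compares the sequences $(m_1(v),m_2(v),\dots)$ lexicographically. It sorts by degree, breaks ties by longer walks, and is the order given by $F_v(t)$ for all small enough $t$. The \emph{eigenvector order} compares the entries $q(v)$.

Unless stated otherwise, limits are taken along a sequence of graphs with $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line, and \emph{whp} means with probability tending to one.

\section{Admissible functions and auxiliary results}
\subsection{Admissible functions}
We call $f$ \emph{admissible} if $f(x)\to\infty$ as $x\to R$, if $f$ and $f'$ are bounded on $(-R,0]$, and if
\begin{equation}\label{adm}
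\limsup_{x\to R}\frac{\log f(\theta x)}{\log f(x)}<1\qquad\text{for every }\theta\in(0,1).
\end{equation}
The first requirement is the one used in \cite{BK}, and it implies \eqref{adm} when $R<\infty$. Both $e^x$ and $1/(1-x)$ are admissible.

\subsection{Two lemmas on eigenvectors}
The first lemma shows that an eigenvector is very small at a node whose surroundings have small spectral radius. It uses the self-avoiding path expansion of the resolvent, a standard tool in localization theory \cite{AW}.

\begin{lem}\label{decay}
Let $\varphi$ be a unit eigenvector of $A$ with eigenvalue $\mu>0$. Let $U$ be the ball of radius $L$ about $v$, and suppose that $\|A_U\|\le\mu/2$. If $N$ paths of length $L$ start at $v$, then $|\varphi(v)|\le N\lambda\,(2/\mu)^{L+1}$.
\end{lem}
\begin{proof}
The vector $y=(\mu I-A_U)\varphi_U$ is the restriction to $U$ of $A$ applied to the part of $\varphi$ outside $U$. Hence $\|y\|\le\lambda$, and $y(i)=0$ when $\dist(v,i)<L$. For $S\subseteq U$ put $\varphi^S=(\mu I-A_S)^{-1}y_S$. The inverse has norm at most $2/\mu$, so $\|\varphi^S\|\le2\lambda/\mu$.

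Let $i\in S$ and $y(i)=0$. Extend $\varphi^{S\setminus i}$ by zero at $i$. Then $\mu I-A_S$ maps $\varphi^S-\varphi^{S\setminus i}$ to $\sum_{j\in S,\,j\sim i}\varphi^{S\setminus i}(j)\,e_i$, and therefore
\[
|\varphi^S(i)|\le\frac2\mu\sum_{j\in S,\ j\sim i}|\varphi^{S\setminus i}(j)| .
\]
Apply this $L$ times, starting from $\varphi(v)=\varphi^U(v)$. There is one resulting term for each path of length $L$.
\end{proof}

A sequence of graphs is \emph{gapped} if there are constants $\xi>0$ and $\theta\in(0,1)$ with
\[
\lambda\ge n^\xi,\qquad \lambda_2\le\theta\lambda .
\]
A node $v=v_n$ is \emph{light} if $[A^j\one]_v\le n^{o(1)}$ for every fixed $j$. This also gives $\|A^je_v\|\le n^{o(1)}$. The second lemma says that a near tie between light nodes is destroyed by adding edges close to one of them.

\begin{lem}\label{insert}
Fix $K,J\ge1$. Let $G$ be gapped and let $u,v$ be light. Form $G'$ by adding at least one and at most $J$ edges $x_ly_l$ such that, in $G$,
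\[
\dist(u,x_l)=K,\qquad \dist(u,y_l),\ \dist(v,x_l),\ \dist(v,y_l)\ \ge K+2 .
\]
Suppose that the dominant eigenvectors of both graphs are positive at $u$. Then, for large $n$, each of the relations
\begin{equation}\label{ties}
m_{p(K+1)}(u)=m_{p(K+1)}(v),\qquad\quad |q(u)-q(v)|<\lambda^{-2K-3}q(u)
\end{equation}
holds in at most one of $G$ and $G'$.
\end{lem}
\begin{proof}
The new edges increase $m_{p(K+1)}(u)$ and leave $m_{p(K+1)}(v)$ unchanged. This settles the first relation.

Let $G'$ have adjacency matrix $A+E$ and dominant eigenpair $(\lambda',q')$, scaled so that $q^Tq'=1$. Then $\lambda\le\lambda'\le\lambda+J$, and $(\lambda'I-A)q'=Eq'$ gives
\[
q'=q+\Gamma Eq',\qquad \Gamma=\sum_{i\ge2}\frac{q_iq_i^T}{\lambda'-\lambda_i}
=\sum_{j=0}^{K+1}\frac{A^j-\lambda^jqq^T}{(\lambda')^{j+1}}+\Big(\frac A{\lambda'}\Big)^{K+2}\Gamma .
\]
We have $\|\Gamma\|\le C/\lambda$. For $w\in\{u,v\}$ we also have $q(w)\le\lambda^{-K-2}\|A^{K+2}e_w\|$. Thus, uniformly in $i$,
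\[
\Gamma_{wi}=\sum_{j=0}^{K+1}\frac{[A^j]_{wi}}{(\lambda')^{j+1}}+O(\lambda^{-K-3}n^{o(1)}).
\]
Put $Q=\sum_lq'(y_l)$. By \eqref{harnack} in $G'$, $\sum_lq'(x_l)\le\lambda'Q$ and $Q\ge(\lambda')^{-K-1}q'(u)$. The distance assumptions now give
\[
q'(u)-q(u)\ge(1-o(1))\lambda^{-K-1}Q,\qquad q'(v)-q(v)=o(\lambda^{-K-1}Q).
\]
So $q'(u)\ge q(u)$, and $q'(u)-q'(v)$ exceeds $q(u)-q(v)$ by at least $(1-o(1))\lambda^{-2K-2}q'(u)$. If the second relation held in both graphs, this excess would be at most $2\lambda^{-2K-3}q'(u)$.
\end{proof}

\section{A single crossing theorem}
Let $r=r_n\to\infty$ with $r=O(\log n)$. A light node $v$ is \emph{$r$-remote} if the following hold.
\begin{enumerate}
\item[(R1)] $q(v)\ge\lambda^{-(1+o(1))r}$.
\item[(R2)] For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for large $n$ and $L=\lfloor(1-\varepsilon)r\rfloor$, the ball $U$ of radius $L$ about $v$ has $\|A_U\|\le\lambda^{1-\eta}$, and at most $\lambda^{\varepsilon r}$ paths of length $L$ start at $v$.
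\end{enumerate}
Roughly, $v$ is at distance $r$ from the nodes where $q$ is large, and no other source of a comparable eigenvalue is much closer. Nodes $u,v$ are \emph{$K$-separated} if $m_j(u)\ne m_j(v)$ for some $j\le K$ and $|q(u)-q(v)|\ge\lambda^{-K}q(u)$.

\begin{theorem}\label{single}
Fix an admissible $f$, an index $p\in\{1,2\}$ and an integer $K$. Let $u,v$ be $r$-remote and $K$-separated nodes in a gapped sequence of graphs. Then, for large $n$:
\begin{enumerate}[(i)]
\item if the refined degree order and the eigenvector order agree on $u,v$, then $F_u-F_v$ has no zero in $(0,t^*)$;
\item if they disagree, then $F_u-F_v$ has exactly one zero $t_0$ in $(0,t^*)$. This zero is simple, and
\[
\log f(t_0\lambda)=(1+o(1))\,p\,r\log\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=pr\log\lambda$, so that $s/\log n\to\infty$ and $s=O(\log^2n)$. Write $x=t\lambda$ and $\Delta_j=m_j(u)-m_j(v)$. Let $k$ be the least index with $\Delta_k\ne0$. Then $1\le k\le K$ and $|\Delta_k|\ge1$, while $|\Delta_j|\le n^{o(1)}$ for fixed $j$. We have
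\[
D(t):=F_u(t)-F_v(t)=\sum_ib_if(t\lambda_i),\qquad b_i=q_i(u)\,q_i^Tz_u-q_i(v)\,q_i^Tz_v ,
\]
and $b_1$ has the sign of $q(u)-q(v)$. For fixed $M\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sum_i|b_i||\lambda_i|^M\le\sqrt n\,\big(\|A^Me_u\|+\|A^Me_v\|\big)\le n^{1/2+o(1)}.
\end{equation}

Fix $x_0\in(0,R)$ and $\theta_1\in(\theta,1)$. By \eqref{adm} there is $\sigma\in(0,1)$ such that $f(\theta_1x)\le f(x)^\sigma$ whenever $f(x)$ is large. Define $X$ by $\log f(X)=2s/(1-\sigma)$. Then $X\le n^{o(1)}$. This is clear if $R<\infty$. If $R=\infty$, iterating the last inequality gives $\log f(x)\ge x^c$ for large $x$, so $X$ is at most a power of $\log n$.

\emph{Step 1: large eigenvalues.} Suppose that $\lambda_i\ge x_0\lambda/X=\lambda^{1-o(1)}$. By (R2) and Lemma \ref{decay}, for each $\varepsilon>0$ and large $n$, both $|q_i(u)|$ and $|q_i(v)|$ are at most $\lambda^{-(1-3\varepsilon)r}$. Fixed powers of $n$ are $e^{o(s)}$. Using also (R1), separation and $q^T\one\ge1$, we obtain
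\begin{equation}\label{bi}
\sum_{\lambda_i\ge x_0\lambda/X}|b_i|\le e^{-s+o(s)},\qquad |b_1|=e^{-s+o(s)} .
\end{equation}

\emph{Step 2: the range $x\ge X$.} Since $f$ is bounded on $(-R,0]$, \eqref{CS} with $M=0$ gives
\[
|D(t)-b_1f(x)|\le nf(x)^\sigma\le ne^{-2s}f(x)=o(|b_1|f(x)).
\]
So $D$ has the sign of $b_1$ throughout this range.

\emph{Step 3: the range $0<x\le X$.} Here $t\le n^{-\xi/2}$. Fix an integer $M\ge K+2/\xi$ and let $h(x)=\sum_{j\ge M}c_jx^j$. Then
\[
D(t)=\sum_{j=k}^{M-1}c_j\Delta_jt^j+b_1h(x)+E(t),\qquad E(t)=\sum_{i\ge2}b_ih(t\lambda_i).
\]
We claim that, uniformly in this range,
\begin{equation}\label{err}
|E(t)|+t|E'(t)|=o\big(t^k+|b_1|h(x)\big).
\end{equation}
Admissibility gives $|h(y)|+|yh'(y)|\le C|y|^M$ on $(-R,x_0]$. By \eqref{CS}, the indices with $t\lambda_i\le x_0$ contribute at most $t^Mn^{1/2+o(1)}=o(t^k)$.

Other indices can occur only if $t\ge x_0/n$, and they satisfy $x_0\lambda/X\le\lambda_i\le\theta\lambda$. Convexity gives $xf'(\theta x)\le Cf(\theta_1x)$. By \eqref{bi}, these indices therefore contribute at most $e^{-s+o(s)}f(\theta_1x)$. If $f(x)\le e^{s/2}$, this is at most $e^{-s/3}=o(t^k)$. If $f(x)>e^{s/2}$, then $h(x)\sim f(x)$, and the contribution is at most
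\[
e^{-s+o(s)}e^{-(1-\sigma)s/2}f(x)=o(|b_1|h(x)).
\]
This proves \eqref{err}. It follows that, uniformly for $0<x\le X$,
\begin{align*}
D(t)&=(1+o(1))\,c_k\Delta_kt^k+(1+o(1))\,b_1h(x),\\
tD'(t)&=(1+o(1))\,kc_k\Delta_kt^k+(1+o(1))\,b_1xh'(x).
\end{align*}

\emph{Step 4: the zeros.} If $\Delta_k$ and $b_1$ have the same sign, Steps 2 and 3 show that there is no zero. Otherwise $D$ has opposite signs near $0$ and at $x=X$, so a zero exists. At every zero,
\begin{equation}\label{balance}
|b_1|h(x)=(1+o(1))\,c_k|\Delta_k|t^k .
\end{equation}
Since $xh'(x)\ge Mh(x)$ and $M>k$, the derivative $D'$ is nonzero and has the sign of $b_1$ at every zero. Hence the zero is simple and unique.

By \eqref{bi} and \eqref{balance}, $h(x)/x^k=e^{s+o(s)}$ at the zero. This forces $x\ge x_0$. As $x\le n^{o(1)}$, we conclude that $\log f(x)=s+o(s)$.
\end{proof}

\begin{remark}\label{unif}
Theorem \ref{single} and Lemma \ref{insert} hold along every sequence that satisfies their hypotheses. They therefore hold uniformly over any family of triples $(G,u,v)$ on which the hypotheses hold uniformly. For random graphs, countably many conditions that each hold whp can be combined by a diagonal argument. It is thus enough to check lightness for each fixed $j$, and (R1) and (R2) for each fixed tolerance.
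\end{remark}

\section{Power-law networks}
\subsection{The model}\label{model}
Fix $\gamma>2$ and put $a=\gamma-1$. Let $w_1\ge\dots\ge w_n$ be weights, depending on $n$, such that for some constants $w_\pm>0$,
\begin{equation}\label{weights}
w_-(n/i)^{1/a}\le w_i\le w_+(n/i)^{1/a},\qquad \limsup_{n\to\infty}w_2/w_1<1 .
\end{equation}
Put $\ell=\sum_iw_i$, which is of order $n$, and $\nu_n=\ell^{-1}\sum_iw_i^2$. If $\gamma>3$ we assume that $\nu_n\to\nu>1$. This is the supercriticality condition; for $\gamma\le3$ we have $\nu_n\to\infty$ automatically. The standard example is $w_i=w(n/i)^{1/a}$, with $w>(\gamma-3)/(\gamma-2)$ if $\gamma>3$.

Independently for each pair $i\ne j$, place a Poisson number of edges with mean $w_iw_j/\ell$, and merge parallel edges. This is the Norros--Reittu graph \cite{NR}. Let $\CC$ be the component of node $1$. We define $r_n$ and $\Lambda_n=r_n\log n/(2a)$ by Table \ref{tab}.

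\begin{table}[ht]
\centering
\caption{Typical distance to the largest hub, and the threshold.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}\hline
Exponent & $r_n$ & $\Lambda_n$\\ \hline
$2<\gamma<3$ & $\dfrac{\log\log n}{|\log(\gamma-2)|}$ & $\dfrac{\log n\,\log\log n}{2(\gamma-1)|\log(\gamma-2)|}$\\
$\gamma=3$ & $\dfrac{\log n}{2\log\log n}$ & $\dfrac{\log^2n}{8\log\log n}$\\
$\gamma>3$ & $\dfrac{(\gamma-2)\log n}{(\gamma-1)\log\nu}$ & $\dfrac{(\gamma-2)\log^2n}{2(\gamma-1)^2\log\nu}$\\[1ex] \hline
\end{tabular}
\end{table}

Below, $\omega$ denotes any fixed number with $0<\omega<\min\{a-1,1\}$. By \eqref{weights}, $\sum_iw_i^{1+\omega}=O(n)$.

\subsection{Spectral gap, remoteness and separation}
The next three lemmas verify the hypotheses of Theorem \ref{single}. The first two adapt known arguments for eigenvalues \cite{MP,CLV} and distances \cite{CL,NR,vdH}. We prove them in the form needed here.

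\begin{lem}\label{spec}
Whp the graph is gapped, $\lambda\sim\sqrt{w_1}$, $q(1)\ge c$, and $q$ has support $\CC$. Moreover, for each $\eta>0$ there is $\eta'>0$ such that whp $\|A_{\{i>n^\eta\}}\|\le\lambda^{1-\eta'}$.
\end{lem}
\begin{proof}
Divide the indices into $O(\log n)$ dyadic intervals. The interval starting at $2^k$ has weights of order $x=(n/2^k)^{1/a}\ge1$ and at most $nx^{-a}$ nodes. The expected number of neighbors that a node of scale $x$ has in the interval of scale $y$ is at most $D_{xy}=C\min\{n,xy\}y^{-a}$. Note that
\[
D_{xy}\le Cx,\qquad D_{xy}D_{yx}\le Cn^{\max\{2-a,0\}} .
\]
By Chernoff's bound, whp all the actual numbers are at most $C(D_{xy}+\log n)$. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums. Summing over the blocks gives, for all $m\ge1$,
\[
\|A_{\{i>m\}}\|\le C\log^3n\,\big((n/m)^{1/(2a)}+n^{\max\{1-a/2,0\}}\big).
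\]
Here $1-a/2<1/(2a)$, because $a>1$. This will give the last assertion once we know that $\lambda\sim\sqrt{w_1}$.

Take $m=\lceil\log^{8a}n\rceil$. Then $A_{\{i>m\}}$ and $A_{\{i\le m\}}$ both have norm $o(\sqrt{w_1})$. Let $B$ be the block of $A$ with rows $i\le m$ and columns $i>m$. Each off-diagonal entry of $BB^T$ has expectation at most
\[
\sum_j\min\{1,w_1w_j/\ell\}^2\le\sum_j(w_1w_j/\ell)^{1+\omega}\le Cw_1(w_1/n)^\omega ,
\]
so whp these entries sum to $o(w_1)$. By Chernoff's bound, whp $d_i\le(1+o(1))w_i$ for all $i\le m$. The inequality $1-e^{-x}\ge x-x^{1+\omega}$ gives $\EE d_1\sim w_1$, so whp $d_1\sim w_1$.

Apply Gershgorin's theorem to $BB^T$, with and without its first row and column, and use $\lambda\ge\sqrt{d_1}$. We obtain $\lambda\sim\sqrt{w_1}$ and
\[
\|A_{\{i>1\}}\|\le(1+o(1))\sqrt{w_2}\le\theta\lambda
\]
for a constant $\theta<1$. Interlacing gives $\lambda_2\le\theta\lambda$. The eigenvalue equation on $\{i>1\}$ gives
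\[
\|q_{\{i>1\}}\|\le\frac{q(1)\sqrt{d_1}}{(1-\theta)\lambda}\le\frac{q(1)}{1-\theta}.
\]
Hence $q(1)\ge c$. Since $\lambda$ is simple, the support of $q$ is $\CC$.
\end{proof}

For a uniformly random node $v$, let $S_j$ be the set of nodes at distance $j$ from $v$. Let $V_j$ be its total weight, and put $U_j=V_0+\dots+V_j$.

\begin{lem}\label{grow}
Let $\varepsilon,\delta>0$, and let $Y$ be any sufficiently large constant.
\begin{enumerate}[(i)]
\item For fixed $j$, $U_j$ is bounded in probability.
\item Fix $j$, and condition on any $S_0,\dots,S_j$ with $V_j\ge Y$ and $U_j\le\log n$. For large $n$, we have $\dist(v,1)\le(1+\varepsilon)r_n$ with probability at least $1-\delta$.
\item There is $K\ge1$ such that $\limsup_n\PP(v\in\CC,\ V_K<Y)\le\delta$.
\item Whp either $v\notin\CC$ or $v$ is $r_n$-remote.
\end{enumerate}
\end{lem}
\begin{proof}
Given $S_0,\dots,S_j$, each remaining node $i$ joins $S_{j+1}$ independently with probability $1-e^{-w_iV_j/\ell}$. If $V_{j+1}>y$, then $\sum_{i\in S_{j+1}}(w_i/y)^\omega>1$. Markov's inequality gives
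\begin{equation}\label{upper}
\PP(V_{j+1}>y\mid S_0,\dots,S_j)\le CV_jy^{-\omega}.
\end{equation}
Since $\EE V_0=\ell/n$ is bounded, (i) follows.

For (ii), put $V^*=n^{1-1/a}\log n$, and fix $0<\tau<1/(a-1)$ and a small $\varepsilon'>0$. Suppose that $Y\le V_j\le V^*$ and $U_j\le V^*\log^2n$. Let $b=V_j^\tau$. Then $bU_j=o(n)$ and $b=o(n^{1/a})$, uniformly. Put $\nu(b)=\ell^{-1}\sum_{w_i\le b}w_i^2$. By \eqref{weights}, for large $Y$ and $n$,
\[
\nu(b)\ge cb^{2-a}\ \ (a<2),\qquad \nu(b)\ge c\log b\ \ (a=2),\qquad \nu(b)\ge(1-\varepsilon')\nu\ \ (a>2).
\]
Consider the total weight of the nodes of $S_{j+1}$ that have weight at most $b$. Its conditional mean is $(1-o(1))V_j\nu(b)$, because the nodes already reached account for at most $bU_j/\ell$ of $\nu(b)$. Its variance is at most $b$ times its mean. By Chebyshev's inequality, outside an event of probability $Cb/(V_j\nu(b))\le CV_j^{-c}$,
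\[
V_{j+1}\ge
\begin{cases}
cV_j^{1+\tau(2-a)},&a<2,\\
cV_j\log V_j,&a=2,\\
(1-\varepsilon')^2\nu V_j,&a>2.
\end{cases}
\]
In each case the growth is at least geometric. So the failure probabilities sum to at most $CY^{-c}$, and the assumed bound on $U_j$ persists until $V_j$ exceeds $V^*$. In the three cases, the number of steps needed is at most $1+o(1)$ times
\[
\frac{\log\log n}{\log(1+\tau(2-a))},\qquad \frac{\log n}{2\log\log n},\qquad \frac{(1-1/a)\log n}{\log((1-\varepsilon')^2\nu)} .
\]
For $\tau$ close to $1/(a-1)$ and $\varepsilon'$ small, this is at most $(1+\varepsilon/2)r_n$. Once $V_j>V^*$, node $1$ has been reached already or joins $S_{j+1}$ with probability at least $1-n^{-c}$. This proves (ii).

For (iii), suppose that $0<V_i<Y$ for all $i\le j$, where $j$ is fixed. For large $n$, $|S_{j+1}|$ dominates a binomial variable with parameters $\lfloor n/2\rfloor$ and $c/n$. Hence $V_{j+1}\ge Y$ with probability at least some $\pi_Y>0$ that does not depend on $j$. The probability that $0<V_j<Y$ for all $j\le K$ is thus at most $(1-\pi_Y)^K$. If $V_j\ge Y$ for some $j\le K$, then (i) and the growth estimate give $V_K\ge Y$, except with probability $CY^{-c}+o(1)$. Finally, if $v\in\CC$ and $V_K=0$, then $U_K\ge w_1$, which has probability $o(1)$. This proves (iii).

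For (iv), balls of fixed radius have size bounded in probability, by (i) and $w_i\ge w_-$. So $v$ is light. By (i)--(iii), whp $v\in\CC$ implies $\dist(v,1)\le(1+\varepsilon)r_n$. Together with \eqref{harnack} and $q(1)\ge c$, this gives (R1). For (R2), let $L=\lfloor(1-\varepsilon)r_n\rfloor$ and $H=\{i\le n^\eta\}$. By Lemma \ref{spec}, it suffices to bound the number of paths and to show that whp $\dist(v,H)>L$ for some $\eta>0$.

If $a\ge2$, then $\nu_n^{r_n}=n^{1-1/a+o(1)}$. For $j\ge1$, the expected number of paths of length $j$ from $v$ to a set $S$ is at most $n^{-1}\nu_n^{j-1}\sum_{i\in S}w_i$. So whp there are at most $n\le\lambda^{\varepsilon r_n}$ paths of length $L$. Also,
\[
\PP(\dist(v,H)\le L)\le n^{\eta-1}+n^{\eta-\varepsilon(1-1/a)+o(1)},
\]
which tends to zero for small $\eta$.

If $a<2$, choose $\kappa>1/(a-1)$ so close to $1/(a-1)$ that $\kappa^L\le(\log n)^{1-\varepsilon/2}$, and take $\omega>1/\kappa$. Put $y_j=(\log n)^{\kappa^j}$. By \eqref{upper}, the probability that $V_j>y_j$ for some $j$ is at most $\PP(V_0>\log n)+C\sum_jy_j^{1-\kappa\omega}=o(1)$. Hence whp $U_L\le n^{o(1)}$. The ball then avoids $H$ for $\eta=1/2$. It has $n^{o(1)}$ nodes, so it contains at most $\lambda^{o(r_n)}$ paths of length $L$.
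\end{proof}

The entries of $q$ at remote nodes are smaller than every power of $1/n$, and we must rule out near ties between them. We use Lemma \ref{insert} in a chain argument of Littlewood--Offord type \cite{Erdos}.

\begin{lem}\label{sep}
Let $u,v$ be independent uniformly random nodes. For each $\delta>0$ there is $K'$ such that
\[
\limsup_{n\to\infty}\PP(u\in\CC,\ \text{and $u,v$ are not $K'$-separated})\le4\delta .
\]
\end{lem}
\begin{proof}
Define $S_j,V_j,U_j$ from $u$. Take $Y$ large. By Lemma \ref{grow} there are $K$ and $Y'$ such that the event $\mathcal A=\{V_K\ge Y,\ U_K\le Y'\}$ satisfies $\limsup_n\PP(u\in\CC,\ \mathcal A^c)\le2\delta$.

Reveal $S_0,\dots,S_K$, and then all edges except those from $S_K$ to nodes outside the ball of radius $K$. The remaining edges form a Poisson process. They can be generated as the first $N$ terms of an i.i.d.\ sequence $x_1y_1,x_2y_2,\dots$, where $x_l\in S_K$ and $y_l$ outside the ball are chosen proportionally to weight. Given what has been revealed, $N$ is independent of this sequence and is Poisson with mean $V_K(1-U_K/\ell)$. On $\mathcal A$ this mean lies in $[Y/2,Y']$. Let $G_j$ be the graph obtained from the first $j$ terms, so that $G=G_N$. Choose $J$ such that on $\mathcal A$ the conditional probability of $N>J$ is at most $\delta$.

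On $\mathcal A$, each value $N=j\le J$ has conditional probability bounded away from zero. So if $(G,u,v)$ has some property whp, the probability that $\mathcal A$ occurs and one of $G_0,\dots,G_J$ lacks the property tends to zero. We may therefore assume that all these graphs satisfy Lemma \ref{spec}, and that in each of them $u,v$ are light and $\dist(u,v)\ge2K+3$. We may also assume that $y_1,\dots,y_J$ are distinct, since $w_1/\ell\to0$.

Lemma \ref{insert} now applies to any two of $G_0,\dots,G_J$ in which $u$ is connected to node $1$. Among these graphs, each relation in \eqref{ties} holds at most once. So at most two of them fail to make $u,v$ $(2K+3)$-separated. The probability that $N$ takes one of two specified values is at most $C/\sqrt Y$, with an absolute constant $C$. For large $Y$ this is at most $\delta$.
\end{proof}

\subsection{The threshold}
We can now prove the main result.

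\begin{theorem}\label{main}
Let $G$ be the random graph of section \ref{model}, let $f$ be admissible, and fix $p\in\{1,2\}$ and $\varepsilon>0$. Let $u,v$ be independent uniformly random nodes. The event $\{u,v\in\CC\}$ has probability bounded away from zero, and conditionally on it the following hold.
\begin{enumerate}[(i)]
\item Whp $u,v$ are tied in neither the refined degree order nor the eigenvector order, and $F_u-F_v$ has no zero in $(0,t^*)$ if these orders agree on $u,v$ and exactly one zero if they disagree.
\item Whp the scores $F_u(t),F_v(t)$ give
\begin{align*}
&\text{the refined degree order for all $t$ with } \log f(t\lambda)\le(1-\varepsilon)\,p\Lambda_n,\\
&\text{the eigenvector order for all $t$ with } \log f(t\lambda)\ge(1+\varepsilon)\,p\Lambda_n .
\end{align*}
\item The probability that $d_u>d_v$ and $q(u)<q(v)$ is bounded away from zero for large $n$.
\end{enumerate}
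\end{theorem}
\begin{proof}
We begin with (iii). Call $v\in\CC$ \emph{special} if it is a leaf and its neighbor $x$ has exactly two other neighbors, neither a leaf, one of which starts a pendant path $y_1,y_2,y_3$. Thus $y_1,y_2$ have degree two and $y_3$ has degree one.

The nodes $i>n/2$ have weights between two positive constants. Consider the event that the ball of radius $4$ about $v$ consists of such nodes and is formed by the edge $vx$ and two paths with three nodes each attached to $x$. Require also that the end of one path is a leaf and that $V_5\ge Y$. For $v>n/2$ there are at least $cn^7$ choices of the other seven nodes. Each has probability at least $cn^{-7}\pi_Y$, with $\pi_Y$ as in the proof of Lemma \ref{grow}. By Lemma \ref{grow}(i) and (ii), a random node is therefore special with probability bounded away from zero. So the number $Z$ of special nodes has $\EE Z^2\ge(\EE Z)^2\ge cn^2$.

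For each special $v$ choose such a path and put $y(v)=y_2$. The node $y(v)$ determines $v$. The eigenvalue equations at $y_3,y_2,y_1$ and $v$ give
\[
q(v)=(\lambda-2/\lambda)\,q(y(v))>q(y(v))
\]
on the event of Lemma \ref{spec}. If $v,v'$ are special and $q(y(v))\le q(y(v'))$, then $y(v)$ has larger degree than $v'$ and smaller eigenvector centrality. This gives at least $Z^2/2$ ordered pairs in $\CC$ with the property in (iii). Both (iii) and the lower bound on $\PP(u,v\in\CC)$ follow.

Now fix $\delta>0$. By Lemmas \ref{spec}--\ref{sep} and Remark \ref{unif}, outside an event of probability $4\delta+o(1)$, Theorem \ref{single} applies with $r=r_n$ whenever $u,v\in\CC$. Moreover $r_n\log\lambda\sim\Lambda_n$, by Lemma \ref{spec}. As $\delta$ is arbitrary, (i) and (ii) follow.
\end{proof}

By Markov's inequality, whp the conclusions of (i) and (ii) hold for all but $o(n^2)$ pairs of nodes of $\CC$. The exceptional set does not depend on $t$. For the usual measures we obtain the following.

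\begin{cor}\label{cor}
Let $G$ be the random graph of section \ref{model}, and fix $\varepsilon>0$. Whp, each measure in Table \ref{tab2} ranks all but $o(n^2)$ pairs of nodes of $\CC$ by refined degree whenever its level is at most $1-\varepsilon$ times its threshold, and by eigenvector centrality whenever its level is at least $1+\varepsilon$ times its threshold.
\end{cor}

\begin{table}[ht]
\centering
\caption{Thresholds for the exponential and resolvent measures.}\label{tab2}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Measure & Score & Level & Threshold\\ \hline
Total communicability & $[e^{\beta A}\one]_v$ & $\beta\lambda_1$ & $\Lambda_n$\\
Exponential subgraph centrality & $[e^{\beta A}]_{vv}$ & $\beta\lambda_1$ & $2\Lambda_n$\\
Katz centrality & $[(I-\alpha A)^{-1}\one]_v$ & $-\log(1-\alpha\lambda_1)$ & $\Lambda_n$\\
Resolvent subgraph centrality & $[(I-\alpha A)^{-1}]_{vv}$ & $-\log(1-\alpha\lambda_1)$ & $2\Lambda_n$\\ \hline
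\end{tabular}
\end{table}

\section{The case of Erd\H os--R\'enyi networks}
In this section $f(x)=e^x$, and $p\in\{1,2\}$ and $d>1$ are fixed. The neighborhoods of two random nodes of $G(n,d/n)$ converge jointly to two independent Galton--Watson trees with Poisson$(d)$ offspring. The giant component has $(\zeta+o(1))n$ nodes whp, where $\zeta>0$ is the survival probability \cite{vdH}.

Let $T$ be such a tree, with generation sizes $Z_k$. By the Kesten--Stigum theorem, $Z_k/d^k$ converges almost surely to a finite limit $W$, which is positive when $T$ is infinite \cite{LP}. Write $F_T(\beta)=\sum_jm_j\beta^j/j!$ for the score of the root.

Let $T_i$ be the subtree of descendants of a node at depth $k\ge1$. Consider the walks that go straight down to this node and then stay in $T_i$, returning straight to the root at the end if $p=2$. They show that, for $\beta,h>0$,
\begin{equation}\label{down}
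F_T(\beta+h)\ge\int_0^{\beta+h}\frac{y^{pk-1}}{(pk-1)!}F_{T_i}(\beta+h-y)\,dy\ge\frac{h^{pk}}{(pk)!}F_{T_i}(\beta).
\end{equation}

\begin{lem}\label{order}
Almost surely $\log F_T(\beta)=O(\beta^2)$ as $\beta\to\infty$. Almost surely on the event that $T$ is infinite, $\limsup_{\beta\to\infty}\beta^{-3/2}\log F_T(\beta)=\infty$.
\end{lem}
\begin{proof}
Each step of a walk of length $j$ from the root goes to the parent, to a child visited earlier, or to a new child. There are at most as many steps of the second kind as of the first, hence at most $j/2$. Each has at most $j$ possible targets. A pattern with $i$ new children has $d^i$ realizations on average, by the formula for Poisson factorial moments. Thus $\EE m_j\le(d+2)^jj^{j/2}$, and
\[
\EE F_T(\beta)\le\sum_j\frac{(C\beta)^j}{\sqrt{j!}}\le\sqrt2\,e^{C^2\beta^2}.
\]
Markov's inequality at integer $\beta$, the Borel--Cantelli lemma and monotonicity give the upper bound.

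A node has at least $k^{0.9}$ children with probability $e^{-o(k)}$, while $Z_k$ grows exponentially when $T$ is infinite. By the conditional Borel--Cantelli lemma, for infinitely many $k$ there is such a node at depth $k$. Its subtree satisfies $F_{T_i}(\beta)\ge\cosh(\beta k^{0.45})$. By \eqref{down},
\[
\log F_T(k^{0.6}+1)\ge k^{1.05}-O(k\log k).
\]
Since $(k^{0.6})^{3/2}=k^{0.9}$, the second assertion follows.
\end{proof}

The next proof compares subtrees taken at different depths in the two trees. They have the same distribution, but the shallower ones are cheaper for a walk to reach. We make the comparison at values of $\beta$ chosen by the method of P\'olya peaks \cite{DS}.

\begin{lem}\label{osc}
Let $T,T'$ be independent. Almost surely on the event that $T$ is infinite, $F_T(\beta)>F_{T'}(\beta)$ for arbitrarily large $\beta$.
\end{lem}
\begin{proof}
Fix $k\ge1$. Let $T_1,\dots,T_N$ be the subtrees rooted at depth $k$ in $T$ and at depth $k+1$ in $T'$, so that $N=Z_k+Z'_{k+1}$. Suppose that at least one of them is infinite. Put $\Xi=\sum_iF_{T_i}$ and $\psi=\log\Xi$. In the estimates below, constants may depend on $k,T,T'$ but not on $\beta$.

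Call $\beta\ge1$ a \emph{peak} if
\[
\psi(b)\le\psi(\beta)\max\{(b/\beta)^{3/2},(b/\beta)^3\}\qquad\text{for all }b\ge1 .
\]
By Lemma \ref{order}, the function $\psi(b)/(b^{3/2}+\varepsilon b^3)$ attains its maximum on $[1,\infty)$ for each $\varepsilon>0$, and the maximizers tend to infinity as $\varepsilon\to0$. Each maximizer is a peak, so there are arbitrarily large peaks.

At a large peak $\beta$, put $\rho=\psi(\beta)/\beta$ and $\beta'=\beta+1/\rho$. Taking $b=1$ shows that $\rho\ge\psi(1)\sqrt\beta$, so $\rho\to\infty$ along the peaks. The definition of a peak gives
\begin{align*}
\psi(b)-\rho b&\le-\rho b\big(1-\sqrt{b/\beta}\big)\le-\tfrac14\rho\min\{b,\beta-b\}&&(1\le b\le\beta),\\
\psi(b)-\rho b&\le\rho\beta\big((1+1/(\rho\beta))^3-1\big)\le7&&(\beta\le b\le\beta').
\end{align*}
Also $\Xi(b)\le\Xi(1)$ for $b\le1$. Hence
\begin{equation}\label{norms}
\sup_{0\le b\le\beta'}e^{-\rho b}\,\Xi(b)\le C,\qquad\int_0^{\beta'}e^{-\rho b}\,\Xi(b)\,db\le C/\rho .
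\end{equation}

We now bound $F_{T'}(\beta')$. The \emph{skeleton} of a walk in $T'$ is the sequence of its steps between nodes of depth at most $k+1$. It is a walk in a finite tree, of maximum degree $D$, say. The walks with a given skeleton of length $m$ are obtained by inserting a walk at each of its $m+1$ positions. At depth $k+1$ the inserted walk lies in the corresponding subtree, and it is closed except possibly at the last position when $p=1$. At other positions it is trivial.

The convolution of $b^i/i!$ and $b^j/j!$ is $b^{i+j+1}/(i+j+1)!$. So the contribution of this skeleton to $F_{T'}$ is a convolution of $m+1$ functions, each at most $\Xi$. By \eqref{norms}, its value at $\beta'$ is at most $C(C/\rho)^me^{\rho\beta'}$. A skeleton of length $m<p(k+1)$ does not reach depth $k+1$, and contributes $(\beta')^m/m!$. Therefore
\begin{equation}\label{loser}
F_{T'}(\beta')\le e^{D\beta'}+Ce^{\rho\beta'}\sum_{m\ge p(k+1)}(CD/\rho)^m=O\big(\rho^{-p(k+1)}e^{\rho\beta}\big).
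\end{equation}

Call $T_i$ a \emph{leader} if $F_{T_i}(\beta)\ge\Xi(\beta)/N=e^{\rho\beta}/N$ at arbitrarily large peaks. At least one leader exists. If a leader lies in $T$, then \eqref{down} gives $F_T(\beta')\ge c\rho^{-pk}e^{\rho\beta}$ at these peaks. By \eqref{loser}, the event $\mathcal E$ that $F_T>F_{T'}$ at arbitrarily large arguments then occurs.

Let $\mathcal G_k$ be generated by $T$ up to depth $k$ and $T'$ up to depth $k+1$. Given $\mathcal G_k$ with $Z_k>0$, the trees $T_1,\dots,T_N$ are i.i.d., and at least one is infinite with probability at least $\zeta$. On that event choose a leader uniformly at random. The definitions are symmetric in the $N$ trees, so the chosen index is uniform. Consequently
\[
\PP(\mathcal E\mid\mathcal G_k)\ge\zeta\,\frac{Z_k}{Z_k+Z'_{k+1}} .
\]
If $T$ is infinite, the right side tends to $\zeta W/(W+dW')>0$ as $k\to\infty$. By L\'evy's zero--one law, the left side tends to the indicator of $\mathcal E$. So $\mathcal E$ holds almost surely when $T$ is infinite.
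\end{proof}

\begin{theorem}\label{ERthm}
Fix $d>1$, $B>0$ and an integer $m$. Let $u,v$ be independent uniformly random nodes of the giant component of $G(n,d/n)$. For total communicability, and also for exponential subgraph centrality, whp $F_u(\beta)-F_v(\beta)$ changes sign at least $m$ times in $(B,\infty)$.
\end{theorem}
\begin{proof}
First let $u,v$ be uniform among all nodes. Every graph satisfies $\one^TA^j\one\le\sum_id_i^{\,j}$ \cite{FG}. Hence $\EE F_v(2\beta)\le\EE e^{2\beta d_v}\le\exp(de^{2\beta})$. The terms of $F_v(\beta)$ with $j>J$ thus have total expectation at most $2^{-J}\exp(de^{2\beta})$, uniformly in $n$. By local convergence, the values of $F_u,F_v$ at finitely many points converge in distribution to those of $F_T,F_{T'}$. The convergence is joint with that of the neighborhoods of any fixed radius.

By Lemma \ref{osc} and symmetry, $F_T-F_{T'}$ takes both signs at arbitrarily large arguments when both trees are infinite. Given $\delta>0$, we can therefore choose a finite set $P\subset(B,\infty)$ of rationals, and then a depth $K$, with the following property. With probability less than $\delta$, both trees reach depth $K$ and $F_T-F_{T'}$ has fewer than $m$ strict sign changes on $P$.

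Having at least $m$ strict sign changes on $P$ is an open condition on the values. So the corresponding probability in $G(n,d/n)$ has limit superior at most $\delta$. Balls of radius $K$ have size bounded in probability, so whp a random node of the giant component has a node at distance $K$. Since the giant component has $(\zeta+o(1))n$ nodes and $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussion}
\emph{Choice of parameter.} In the networks of section \ref{model}, $\Lambda_n/\log n\to\infty$ and $\Lambda_n/\lambda_1\to0$. Corollary \ref{cor} therefore shows that every fixed $\beta>0$ gives the eigenvector order on almost all pairs in $\CC$. Every fixed value of $\alpha\lambda_1<1$ gives the refined degree order, and so does $\alpha\lambda_1=1-n^{-100}$. The two ranges recommended in \cite{BK} came from networks with fewer than $10^4$ nodes. As $n\to\infty$ in our model, they end up on opposite sides of the transition. Equating the levels in Table \ref{tab2} gives the correspondence
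\begin{equation}\label{match}
\alpha=(1-e^{-\beta\lambda_1})/\lambda_1 .
\end{equation}
Under it, Katz centrality and total communicability agree on almost all pairs in $\CC$, for all $\beta$ outside the transition window.

\emph{The spectral gap.} Theorem \ref{single} needs a gap, but the size of the gap does not enter the threshold to leading order. The gap governs convergence in norm. Indeed,
\[
\|e^{\beta A}\one-e^{\beta\lambda}(q^T\one)q\|\le\sqrt n\,e^{\theta\beta\lambda},
\]
so the normalized score vector is within $1/n$ of $q$ when $\beta\lambda=C\log n$, for a large constant $C$. At that point almost all pairs in $\CC$ are still in refined degree order. A typical node feels the dominant eigenvector only when $f(t\lambda)$ makes up for the factor $\lambda^{-r}$ lost on the way to the hub.

\emph{Row sums and diagonal entries.} A closed walk must also return from the hub, which accounts for the factor two. At $\beta\lambda_1=\frac32\Lambda_n$, the row sums of $e^{\beta A}$ give the eigenvector order on almost all pairs in $\CC$, while the diagonal of the same matrix gives the refined degree order. This is consistent with the experiments in \cite{BK}, where the diagonal measures tended to stay closer to degree centrality.

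\section{Related work}
The closest earlier work is \cite{BK}, whose endpoint theorems extend a result of Bonacich and Lloyd \cite{BL} on Katz centrality. Deniskin and Benzi \cite{DB} study the parameter values at which two nodes of a fixed graph exchange subgraph centrality order, which they call the interlacing problem. Theorems \ref{main} and \ref{ERthm} address this problem for typical pairs in large random graphs. For PageRank, Bressan and Peserico \cite{BP} constructed graphs whose ranking is extremely sensitive to the damping factor.

Aprahamian, Higham and Higham \cite{AHH} proposed \eqref{match}, with $\beta=1$, in order to match the exponential and resolvent score vectors. The formula is theirs; Corollary \ref{cor} gives a statement about the resulting rankings. Paton, Akartunali and Higham \cite{PAH} analyzed the role of the Katz parameter on large rings with shortcuts. Exarchakos et al.\ \cite{EHNP} compare rankings on large networks and ask for rigorous limit results on random graph models. They note that local convergence does not handle global measures. In our power-law model, the upper part of the parameter range is of this global kind.

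The relation between hubs and the largest eigenvalues of power-law graphs is due to Mihail and Papadimitriou \cite{MP} and to Chung, Lu and Vu \cite{CLV}. Martin, Zhang and Newman \cite{MZN} showed how eigenvector centrality localizes at a hub. The distance scales in Table \ref{tab} come from the literature on typical distances \cite{CL,NR,vdH}. Theorem \ref{main} additionally requires control of all large eigenvectors at typical nodes, and the exclusion of near ties there. Finally, the competition between distant favorable regions that underlies section 6 is familiar from the parabolic Anderson model; see \cite{HKS} for Galton--Watson trees.

\section{Conclusions}
For the power-law networks of section \ref{model}, we have determined the order of a typical pair of nodes of $\CC$ at every parameter value outside a narrow window. The pair changes order at most once, and it does so when $\log f(t\lambda_1)\sim p\Lambda_n$. For the exponential measures on the giant component of a sparse Erd\H os--R\'enyi graph, the number of changes tends to infinity. The same two limiting rankings can thus be connected in very different ways.

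We have not treated directed networks or the top few nodes, and we have not verified the hypotheses of Theorem \ref{single} for preferential attachment graphs. It also remains open which degree tails separate the behavior of Theorem \ref{main} from that of Theorem \ref{ERthm}.

\end{document}
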